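# Simultaneous Group Inference in High Dimensions without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Summary**

In a linear model with $n$ observations, $p$ covariates and $k$ nonzero coefficients, the variance explained by a group of covariates is a quadratic functional of the regression vector. Guo, Renaux, Bühlmann and Cai gave a confidence interval for one such functional, with a theory that needs an independent initial estimator. We show that their interval can have coverage tending to zero when the group is very large. We then construct an estimator that is asymptotically normal for groups of every size, requires no sample splitting, and is accurate simultaneously over families of groups. For any family of Vapnik–Chervonenkis dimension $d\ge1$, and $k\le p^\gamma$ with $\gamma<1/2$, the minimax rate of the largest error is $\{\min(d,k)/n\}^{1/2}+k\log p/n$. When $k\log p=o(n^{1/2})$, all nodes of a hierarchical tree receive simultaneous confidence intervals of length $O(n^{-1/2})$, with no logarithmic price for multiplicity.

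**Key words:** Debiasing; Hierarchical testing; Local heritability; Minimax rate; VC dimension.

## 1 Introduction

### 1.1 Motivation and Formulation

We observe independent and identically distributed pairs $(X_i,y_i)$ with
$$y_i=X_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n,$$
where $\beta\in\mathbb R^p$ has at most $k$ nonzero entries. Write $\Sigma=EX_iX_i^\top$ and $\widehat\Sigma=X^\top X/n$. For $b\in\mathbb R^p$ and $G\subseteq\{1,\dots,p\}$, let $b_G\in\mathbb R^p$ equal $b$ on $G$ and zero elsewhere. Our targets are
$$Q_G=\beta_G^\top\Sigma\beta_G,\qquad G\in\mathcal G,$$
for a family $\mathcal G$ of groups. The Vapnik–Chervonenkis (VC) dimension of $\mathcal G$ is the largest size of a set $D$ all of whose subsets have the form $G\cap D$ with $G\in\mathcal G$. Three examples motivate the problem.

**1. Hierarchical testing.** The groups are the nodes of a tree. Any two are nested or disjoint, so the VC dimension is at most 2, although there may be $2p-1$ groups.

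**2. Local heritability.** The groups are all windows of consecutive markers. There are about $p^2/2$ of them, and the VC dimension is 2.

**3. Groups chosen after seeing the data.** To allow an arbitrary choice, one needs all $2^p$ groups. The VC dimension is then $p$.

### 1.2 Results and Contribution

Our starting point is Theorem 1 of Guo et al. (2021); all references to that paper use its arXiv version. For one group, Gaussian errors and an initial estimator $\widehat\beta$ independent of the data, it splits the error of a debiased estimator into a normal term and a remainder bounded by
$$C\{1+\|(\widehat\Sigma\widehat\beta_G)_G\|_2\}\,k\log p/n. \tag{1}$$
The resulting interval adds $\tau/n$ to the variance for a constant $\tau>0$. The authors expect the independence assumption to be unnecessary, but do not remove it. With a modified projection direction, we improve this theorem in four ways.

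1. **No sample splitting.** The initial estimator may depend on the data in any way, and the errors may be sub-Gaussian. Coverage is asymptotically exact with $\tau=0$ once $Q_G\gg(k\log p)^2/n$ (Theorem 1 and Corollary 1).

2. **Every group size.** Our remainder is at most $Ck\log p/n$. The norm in (1) is typically of order $(1+|G|/n)^{1/2}\|\widehat\beta_G\|_2$. This loss is real: the earlier interval can have limiting coverage zero even for $k=2$ (Proposition 1).

3. **Simultaneous validity.** The expansion holds for all groups of a family at once. For bounded VC dimension, a multiplier bootstrap gives a simultaneous band whose critical value stays bounded as $p$ grows (Theorems 1 and 2).

4. **Optimality for every family.** For $2\le k\le p^\gamma$ with $\gamma<1/2$, we determine the minimax rate of $\max_{G\in\mathcal G}|\widetilde Q_G-Q_G|$ up to constants. It depends on $\mathcal G$ only through the VC dimension (Theorem 3). For all $2^p$ groups its leading term is $(k/n)^{1/2}$, against the plug-in rate $(k\log p/n)^{1/2}$.

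### 1.3 Literature Comparison

Guo et al. (2021) is the closest work, and we keep the form of their bias correction and variance estimator. Their projection builds on Javanmard and Montanari (2014) and Cai, Cai and Guo (2021). The survey of Cai, Guo and Xia (2023) also reports the group theory under sample splitting. The case $G=\{1,\dots,p\}$, which needs no projection, was studied by Verzelen and Gassiat (2018) and Cai and Guo (2020). Xie and Huang (2026) treat one linear functional with a known loading. Mitra and Zhang (2016) and Lim et al. (2026) test one group of size smaller than $n$.

Chernozhukov, Newey and Singh (2022) debias nonlinear functionals by a cross-fitted $\ell_1$-penalized direction, which they compare with its population version. We use such a comparison too. Chen, Syrgkanis and Austern (2022) avoid splitting by assuming leave-one-out stability of the first stage, whereas we assume only error bounds.

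Multiplier bands for many coefficients were developed by Chernozhukov, Chetverikov and Kato (2013), Dezeure, Bühlmann and Zhang (2017) and Belloni et al. (2018). Our setting differs because every loading is estimated and may be dense. We know of no earlier minimax theory for families of group functionals.

Several proof ideas are borrowed. The support-size argument in Lemma 1 follows the sparse Riesz method of Zhang and Huang (2008). Lipschitz properties of penalized estimators are central in Bellec and Zhang (2023). The $k\log p/n$ lower bound adapts the mixture construction of Cai and Guo (2017).

## 2 Methodology for Simultaneous Group Inference

Let $\|b\|_\Gamma=(b^\top\Gamma b)^{1/2}$, and let $\mathrm{soft}(x,\mu)$ have coordinates $\mathrm{sign}(x_j)(|x_j|-\mu)_+$. Set $\lambda=A(\log p/n)^{1/2}$ for a constant $A$. Let $\widehat\beta$ be an initial estimator, such as the Lasso on the whole sample.

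To first order, the bias of the plug-in estimator $\|\widehat\beta_G\|_{\widehat\Sigma}^2$ is linear in $\widehat\beta-\beta$, with loading $2(\widehat\Sigma\widehat\beta_G)_G$. In a large group this loading consists mostly of sampling noise. We threshold it, and scale the constraint by the size of the fitted values:
$$\widehat x_G=\{\mathrm{soft}(\widehat\Sigma\widehat\beta_G,\lambda\|\widehat\beta_G\|_{\widehat\Sigma})\}_G,\qquad
\widehat u_G\in\arg\min\big\{u^\top\widehat\Sigma u:\ \|\widehat\Sigma u-\widehat x_G\|_\infty\le\lambda\|\widehat\beta_G\|_{\widehat\Sigma}\big\}. \tag{2}$$
We take $\widehat u_G=0$ if the program is infeasible. The estimator is
$$\widehat Q_G=\|\widehat\beta_G\|_{\widehat\Sigma}^2+\frac2n\widehat u_G^\top X^\top(y-X\widehat\beta). \tag{3}$$

Let $\widehat\sigma^2=\|y-X\widehat\beta\|_2^2/n$, and let $\Pi$ subtract the mean from a vector in $\mathbb R^n$. With squares taken coordinatewise, put
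$$\widehat a_G=n^{-1/2}\big(2\widehat\sigma X\widehat u_G,\ \Pi(X\widehat\beta_G)^2\big)\in\mathbb R^{2n},\qquad \widehat v_G=\|\widehat a_G\|_2^2 .$$
For a critical value $q$ and $\tau\ge0$, define
$$\mathrm{CI}_G(q,\tau)=\big\{z:\ |z-\widehat Q_G|\le q\,\{(\widehat v_G+\tau)/n\}^{1/2}\big\}. \tag{4}$$
For one group, $q$ is the normal quantile $z_{1-\alpha/2}$. For a family, draw $g\sim N(0,I_{2n})$ and let $\widehat q$ be the $(1-\alpha)$-quantile, given the data, of
$$T_n^*=\max_{G\in\mathcal G}|g^\top\widehat a_G|/(\widehat v_G+\tau)^{1/2}.$$

For families of VC dimension larger than $k$, we reduce each group to small subgroups:
$$\widetilde Q_G=\min_{|J|\le k}\ \max_{|J'|\le k}\ \widehat Q_{G\cap(J\cup J')}. \tag{5}$$

**Remark 1.** The estimator (3) costs one quadratic program per group and uses neither $k$ nor $\mathcal G$. The estimator (5) uses $k$ and is combinatorial. Appendix A.2 replaces it by convex programs when $k\log p\le n^{1/2}$.

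**Remark 2.** Splitting can be avoided because $\widehat\beta_G\mapsto X\widehat u_G/n^{1/2}$ is Lipschitz in the seminorm $\|\cdot\|_{\widehat\Sigma}$, with a constant free of $n$, $p$ and $G$. Reusing the data then adds an error of order $k\log p/n$, the same order as the bias already present.

## 3 Theoretical Justification

Let $p\ge3$ and $1\le k\le p$. Write $r_n=(k\log p/n)^{1/2}$ and $\|b\|_*=\|b\|_2+k^{-1/2}\|b\|_1$, and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm.

**Assumption 1.** For a constant $K\ge3$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$ and $\|X_i^\top v\|_{\psi_2}\le K\|v\|_2$ for all $v$. The error $\epsilon_i$ is independent of $X_i$, with mean zero, variance $\sigma^2\ge1/K$ and $\|\epsilon_i\|_{\psi_2}\le K$. Also $\|\beta\|_0\le k$ and $\|\beta\|_2\le K$.

**Assumption 2.** For a constant $K'$, $\|\widehat\beta-\beta\|_*\le K'r_n$ with probability at least $1-\pi_n$.

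Throughout, $A\ge A_0(K)$ and $k\log p\le c_0n$, where $A_0$ is sufficiently large and $c_0=c_0(K,K',A)$ is sufficiently small. Constants $c,C$ depend only on $K,K',A$ unless stated otherwise. Limits are taken as $n,p\to\infty$ and $\pi_n\to0$, along arbitrary sequences of models and non-random groups or families.

The Lasso with a suitable penalty of order $(\log p/n)^{1/2}$ satisfies Assumption 2 with $\pi_n\le C/p$ (Bickel, Ritov and Tsybakov, 2009; Rudelson and Zhou, 2013). No sparsity of $\Sigma$ or $\Sigma^{-1}$ is needed. The normalization $\|\beta\|_2\le K$ is not among the assumptions of Guo et al. (2021). Theorems 1 and 2 use it only for the coordinates in the groups under study.

Let $u_G$ be the direction (2) computed with $\beta$ in place of $\widehat\beta$. Let $\bar u_G$ be the non-random direction obtained by also replacing $\widehat\Sigma$ with $\Sigma$. Define
$$M_G=\frac2nu_G^\top X^\top\epsilon+\beta_G^\top(\widehat\Sigma-\Sigma)\beta_G,\qquad
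v_G=4\sigma^2\|\bar u_G\|_\Sigma^2+\mathrm{var}\{(X_i^\top\beta_G)^2\}.$$
Let $v_G^*$ be $v_G$ with $\bar u_G$ replaced by the exact direction $\Sigma^{-1}(\Sigma\beta_G)_G$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and write $\widehat Q_G-Q_G=M_G+B_G$.*

*(a) Let $\mathcal G$ have VC dimension at most $d$, where $1\le d\le2k$, and let $t\ge1$. With probability at least $1-\pi_n-C/p-e^{-t}$, every $G\in\mathcal G$ satisfies*
$$|B_G|\le C\frac{k\log p}{n},\qquad
|M_G|\le C\left[\frac{Q_G\{d\log(e+1/Q_G)+t\}}{n}\right]^{1/2}+C\frac{d+t}{n}. \tag{6}$$
*If $Q_G=0$, then $M_G=0$.*

*(b) Every group satisfies $cQ_G\le v_G\le v_G^*\le CQ_G$. If $r_n\to0$ and $Q_G>0$, then $(n/v_G)^{1/2}M_G\to N(0,1)$ in distribution.*

The group size appears nowhere. The multiplicity factor in (6) depends on the variance explained by the group rather than on the number of groups. It resembles the scale penalties of Dümbgen and Spokoiny (2001).

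**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $\tau=\tau_n\in[0,1]$ and $(k\log p)^2/n=o(Q_G+\tau)$, then $\liminf\Pr\{Q_G\in\mathrm{CI}_G(z_{1-\alpha/2},\tau)\}\ge1-\alpha$. If $\tau=0$, the probability converges to $1-\alpha$.*

*(ii) Given constants $\tau,\eta>0$, there is $c_1>0$ such that $\liminf\Pr\{Q_G\in\mathrm{CI}_G((1+\eta)z_{1-\alpha/2},\tau)\}\ge1-\alpha$ whenever $k\log p\le c_1n^{1/2}$.*

Part (ii) is the guarantee sought by Guo et al. (2021), now for the full sample and all group sizes. Part (i) allows $\tau\to0$, and so gives intervals of length $o(n^{-1/2})$ near the null.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $k\log p=o(n^{1/2})$. Fix $d\ge1$, $\tau>0$ and $\alpha\in(0,1)$, and let $\mathcal G$ have VC dimension at most $d$. For every $\eta>0$,*
$$\liminf\Pr\{Q_G\in\mathrm{CI}_G(\widehat q+\eta,\tau)\ \forall G\in\mathcal G\}\ \ge\ 1-\alpha\ \ge\ \limsup\Pr\{Q_G\in\mathrm{CI}_G(\widehat q-\eta,\tau)\ \forall G\in\mathcal G\}.$$
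*With probability tending to one, $\widehat q+\max_{G\in\mathcal G}\widehat v_G\le C$, where $C$ also depends on $d,\tau,\alpha$.*

Thus the calibration is asymptotically sharp and the band has width $O(n^{-1/2})$.

For the next result, let $\mathcal P(k)$ be the set of distributions satisfying Assumption 1. Let $\mathcal G$ be any family with a nonempty member, let $d$ be the larger of 1 and its VC dimension, and put
$$R_n(\mathcal G)=\left\{\frac{\min(d,k)}n\right\}^{1/2}+\frac{k\log p}{n}.$$

**Theorem 3.** *(a) Take $\widehat\beta$ to be the Lasso. Let $Q_G^\dagger$ be (3) if $d\le k$, and (5) otherwise. For every $\alpha\in(0,1)$,*
$$\sup_{\mathcal P(k)}\Pr\Big\{\max_{G\in\mathcal G}|Q_G^\dagger-Q_G|>C_\alpha R_n(\mathcal G)\Big\}\le\alpha+C/p .$$

*(b) If $2\le k\le p^\gamma$ for some $\gamma<1/2$, and $p\ge p_0(\gamma)$, then any estimators $(Q_G^\dagger)_{G\in\mathcal G}$ satisfy*
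$$\sup_{\mathcal P(k)}\Pr\Big\{\max_{G\in\mathcal G}|Q_G^\dagger-Q_G|\ge c_\gamma R_n(\mathcal G)\Big\}\ge1/3 .$$
*The constants do not depend on $\mathcal G$.*

In this range, simultaneous estimation at rate $n^{-1/2}$ is possible if and only if $\min(d,k)=O(1)$ and $k\log p=O(n^{1/2})$. In particular, the order of the sparsity condition in Corollary 1(ii) cannot be improved for any nonempty group. The restrictions in (b) are used only for the term $k\log p/n$. We do not claim that this term is sharp for larger $k$.

## 4 Statistical Applications

### 4.1 Hierarchical testing

The scheme of Meinshausen (2008), used by Guo et al. (2021), tests node $G$ at level $\alpha|G|/p$. With a fixed $\tau$, its rejection threshold is at least of order $\{\log(ep/|G|)/n\}^{1/2}$. The simultaneous band removes the logarithm.

**Corollary 2.** *Under the conditions of Theorem 2, reject $\beta_G=0$ when the lower end of $\mathrm{CI}_G(\widehat q+\eta,\tau)$ is positive. With probability at least $1-\alpha-o(1)$, no true hypothesis is rejected and every $G\in\mathcal G$ with $Q_G\ge Cn^{-1/2}$ is rejected. Here $C$ also depends on $d,\tau,\alpha,\eta$.*

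This result needs a tree fixed in advance or built from independent data. For a tree built from $X$ itself, the sum of the two bounds in (6) still controls $|\widehat Q_G-\beta_G^\top\widehat\Sigma\beta_G|$, because the relevant parts of the proof are conditional on $X$.

### 4.2 Local heritability

With $\mathcal G$ the family of all windows, Theorem 2 gives a band of width $O(n^{-1/2})$ for the whole heritability map. A window may therefore be chosen after inspecting the data. Unions of at most $m\le p/2$ windows have VC dimension $2m$, so Theorem 3 gives the rate $\{\min(m,k)/n\}^{1/2}+k\log p/n$ for them.

## Appendix A. Additional Methods and Theories

### A.1 The earlier interval in very large groups

Guo et al. (2021) use (3) and (4) with a different direction. With $x=(\widehat\Sigma\widehat\beta_G)_G$, they minimize $u^\top\widehat\Sigma u$ subject to
$$\|\widehat\Sigma u-x\|_\infty\le\lambda\|x\|_2,\qquad |x^\top(\widehat\Sigma u-x)|\le\lambda\|x\|_2^2 . \tag{7}$$
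We read their constraints as two-sided, as in their dual program and proofs.

**Proposition 1.** *Let $p=n^3$, $G=\{2,\dots,p\}$, $\beta=e_1+e_2$, $\epsilon_i\sim N(0,1)$ and $X_i\sim N\{0,I+(e_1e_2^\top+e_2e_1^\top)/2\}$. Suppose that, with probability tending to one, $\widehat\beta=\beta-\ell_1e_1-\ell_2e_2$, where $\ell_1,\ell_2$ lie between two fixed positive multiples of $(\log p/n)^{1/2}$. For any constants $A,q,\tau>0$, the interval based on (7) covers $Q_G$ with probability tending to zero.*

The hypothesis on $\widehat\beta$ is the usual shrinkage pattern of the Lasso, and $\widehat\beta$ may come from an independent sample. The coverage claim in Corollary 3 of Guo et al. (2021) therefore needs a restriction on $|G|$. The step that fails is the relation $\|\widehat u\|_{\widehat\Sigma}\asymp\|x\|_2$ in their Lemma 1: here the two sides have orders 1 and $n$. Our Corollary 1 gives exact limiting coverage in this example.

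### A.2 All groups by convex programming

Using $X$ alone, find $V\in\mathbb R^{n\times p}$ and a symmetric matrix $\Xi$ with
$$\|V^\top X/n^{1/2}-I\|_{\max}\le\lambda,\qquad V^\top V\preceq KI+\Xi,\qquad\|\Xi\|_{\max}\le\lambda, \tag{8}$$
where $\|\cdot\|_{\max}$ is the largest absolute entry. This is a semidefinite feasibility problem. Put $\widetilde\beta=\widehat\beta+V^\top(y-X\widehat\beta)/n^{1/2}$.

Let $J_0$ index the $k$ largest values of $|\widehat\beta_j|$. For a group $G$, let $J_1$ index the $k$ largest values of $|(\widehat\Sigma\widehat\beta_G)_j\widetilde\beta_j|$, and set $\check Q_G=\widehat Q_{G\cap(J_0\cup J_1)}$.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $k\log p\le n^{1/2}$. With probability at least $1-\alpha-\pi_n-C/p$, all $2^p$ groups satisfy $|\check Q_G-Q_G|\le C_\alpha(k/n)^{1/2}$.*

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We use four standard facts. Theorem numbers refer to Vershynin (2018).

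**(F1)** Bernstein's inequality (Theorem 2.8.1). For fixed $v,w$ and $x>0$, with probability at least $1-2e^{-x}$,
$$|w^\top(\widehat\Sigma-\Sigma)v|\le C\|v\|_2\|w\|_2\{(x/n)^{1/2}+x/n\}.$$
By a net argument, for fixed $J$ with $|J|+x\le n$, each of the following has the same probability bound:
$$\|\{(\widehat\Sigma-\Sigma)v\}_J\|_2\le C\|v\|_2\Big(\frac{|J|+x}n\Big)^{1/2},\qquad\|(\widehat\Sigma-\Sigma)_{J,J}\|_{\rm op}\le C\Big(\frac{|J|+x}n\Big)^{1/2}.$$
Here $C$ depends only on $K$.

**(F2)** Talagrand's comparison inequality (Theorems 8.5.5 and 8.6.1). If $\|Z_a-Z_b\|_{\psi_2}\le C\|a-b\|_2$ on $\mathcal T\subset\mathbb R^n$, then with probability at least $1-2e^{-x}$,
$$\sup_{a,b\in\mathcal T}|Z_a-Z_b|\le C'\Big\{E\sup_{a\in\mathcal T}g^\top a+x^{1/2}\,\mathrm{diam}(\mathcal T)\Big\},\qquad g\sim N(0,I_n).$$

**(F3)** The Sauer–Shelah and Dudley bounds (Theorems 8.3.16 and 8.3.18). A family of VC dimension at most $d$ has at most $(p+1)^d$ members. For any $v$ and $\rho\in(0,1]$, it splits into at most $(C/\rho)^{Cd}$ cells within which $\|v_G-v_{G'}\|_2\le\rho\|v\|_2$. This is Dudley's bound for the measure with masses $v_j^2/\|v\|_2^2$.

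**(F4)** A seminorm bounded by $C\|v\|_2$ on $k$-sparse vectors is bounded by $C\|v\|_*$ everywhere. To see this, sort the coordinates by magnitude and split them into blocks of size $k$.

Put $\kappa=2K$ and $s=\lceil4\kappa^3/\lambda^2\rceil$. For small $c_0$ we have $2k\le s\le5\kappa^3/\lambda^2$. Call a positive semidefinite matrix $\Gamma$ *regular* if
$$\kappa^{-1}\|v\|_2^2\le\|v\|_\Gamma^2\le\kappa\|v\|_2^2\quad\text{whenever }\|v\|_0\le2s .$$
The matrix $\Sigma$ is regular. Since $s\log p/n\le5\kappa^3/A^2$ is small, (F1) with $x=(2s+1)\log p$ and a union bound show that $\widehat\Sigma$ is regular with probability at least $1-2/p$. We work on this event, which depends only on $X$.

Let $L^\Gamma(b)=\mathrm{soft}(\Gamma b,\lambda\|b\|_\Gamma)$. Say that $u$ *solves* $(x,\mu)$ for $\Gamma$ if $\|u\|_0\le s$ and $x-\Gamma u\in\mu\,\partial\|u\|_1$. The next four lemmas are proved in Section B.4.

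**Lemma 1.** *Let $\Gamma$ be regular. The following hold with constants depending only on $K$.*

*(i) $\|L^\Gamma(b)\|_2\le\kappa^{1/2}\|b\|_\Gamma$ and $\|L^\Gamma(b)-L^\Gamma(b')\|_2\le C\|b-b'\|_\Gamma$.*

*(ii) If $u$ solves $(x,\mu)$ and $u'$ solves $(x',\mu')$, then*
$$\|u-u'\|_2+\|u-u'\|_\Gamma\le C(\|x-x'\|_2+|\mu-\mu'|/\lambda).$$

*(iii) For all $b$ and $G$, the pair $(x,\mu)=(L^\Gamma(b)_G,\lambda\|b\|_\Gamma)$ has a unique solution $U_G^\Gamma(b)$. It minimizes $\|u\|_\Gamma$ subject to $\|\Gamma u-x\|_\infty\le\mu$, and every minimizer $u$ has $\|u-U^\Gamma_G(b)\|_\Gamma=0$.*

Our statistics use sample directions only through $Xu$. We may therefore take $\widehat u_G=U_G^{\widehat\Sigma}(\widehat\beta_G)$, $u_G=U_G^{\widehat\Sigma}(\beta_G)$ and $\bar u_G=U_G^\Sigma(\beta_G)$. Lemma 1 gives $U_G^\Gamma(0)=0$ and
$$\|U_G^\Gamma(b)-U_G^\Gamma(b')\|_2+\|U_G^\Gamma(b)-U_G^\Gamma(b')\|_\Gamma\le C\|b-b'\|_\Gamma . \tag{9}$$

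Say that a finite Euclidean set has *order $d$* if its diameter is at most $C$ and it has a $\rho$-net of size at most $(C/\rho)^{Cd}$ for each $\rho\in(0,1]$.

**Lemma 2.** *If $\Gamma$ is regular and $\mathcal G$ has VC dimension at most $d$, then $\{(\beta_G,U_G^\Gamma(\beta_G)):G\in\mathcal G\}$ has order $d$, with or without the origin added.*

**Lemma 3.** *Let $\mathcal T$ have order $d$. Suppose that for all $a,b\in\mathcal T$ and $x>0$,*
$$\Pr\{|Z_a-Z_b|>C\|a-b\|_2(x^{1/2}+xn^{-1/2})\}\le2e^{-x}.$$
*For $\delta>0$ and $t\ge1$, put $H=d\log(e+1/\delta)+t$. With probability at least $1-e^{-t}$,*
$$\max_{\|a-b\|_2\le\delta}|Z_a-Z_b|\le C'\delta(H^{1/2}+Hn^{-1/2}).$$

**Lemma 4.** *Let $\delta_n=(\log p)^{-1/2}+r_n$ and $|\mathcal G|\le p^{4k}$. With probability at least $1-C/p$, every $G\in\mathcal G$ satisfies*
$$\|u_G-\bar u_G\|_2+\|u_G-\bar u_G\|_{\widehat\Sigma}\le C\delta_nQ_G^{1/2}.$$

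*The remainder.* Let $\Delta=\widehat\beta-\beta$. Expanding (3) gives
$$B_G=2\Delta^\top\{(\widehat\Sigma\widehat\beta_G)_G-\widehat\Sigma\widehat u_G\}-\|\Delta_G\|_{\widehat\Sigma}^2+\frac2n\epsilon^\top X(\widehat u_G-u_G). \tag{10}$$
Let $\mathcal D=\{h:\|h\|_*\le K'r_n\}$. By (F4), $\|h\|_{\widehat\Sigma}\le Cr_n$ on $\mathcal D$. On the event of Assumption 2, $\Delta_G\in\mathcal D$ for every $G$, so the second term of (10) is at most $Cr_n^2$ in absolute value. Thresholding and the constraint in (2) bound the first term by $4\lambda\|\widehat\beta_G\|_{\widehat\Sigma}\|\Delta\|_1\le Cr_n^2$.

For the third term, condition on $X$, fix $G$, and consider
$$Z_h=n^{-1/2}\epsilon^\top XU_G^{\widehat\Sigma}(\beta_G+h),\qquad h\in\mathcal D.$$
By (9), $\|Z_h-Z_{h'}\|_{\psi_2}\le C\|h-h'\|_{\widehat\Sigma}$. Thus (F2) applies on $\mathcal T=n^{-1/2}X\mathcal D$. This set has diameter at most $Cr_n$, and
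$$E\sup_{a\in\mathcal T}g^\top a\le K'k^{1/2}r_n\,E\|n^{-1/2}X^\top g\|_\infty\le Cn^{1/2}r_n^2 .$$
Taking $x=5k\log p$ gives $\sup_h|Z_h-Z_0|\le Cn^{1/2}r_n^2$ with probability at least $1-2p^{-5k}$. By (F3), $|\mathcal G|\le p^{4k}$, so this holds for all $G\in\mathcal G$ with probability at least $1-2/p$. Since the bound is uniform in $h$, we may insert $h=\Delta_G$. Hence $|B_G|\le Cr_n^2$.

*The main term.* The quantity $n^{1/2}M_G$ is the sum of two processes that vanish at the origin.

- The process $2n^{-1/2}\epsilon^\top Xu_G$ is indexed by $(\beta_G,u_G)$. Given $X$, it satisfies the hypotheses of Lemma 3, by regularity and Lemma 2.
- The process $n^{1/2}b^\top(\widehat\Sigma-\Sigma)b$ is indexed by $b=\beta_G$. Its increments are $n^{1/2}(b-b')^\top(\widehat\Sigma-\Sigma)(b+b')$, so it satisfies those hypotheses by (F1) and (F3).

In both cases the index of $G$ has norm at most $CQ_G^{1/2}$. For each $j\ge0$, apply Lemma 3 with $\delta=C2^{-j}$ and with $t+j+2$ in place of $t$. The failure probabilities sum to less than $e^{-t}$. For a group with $Q_G>0$, use the $j$ for which $2^{-j-1}<(Q_G/K^3)^{1/2}\le2^{-j}$. Then $j\le C\log(e+1/Q_G)$. Since $Q_G^{1/2}\log(e+1/Q_G)\le C$, the bound on $M_G$ follows. This proves (a).

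*The variance.* The vector $\Sigma^{-1}(\Sigma\beta_G)_G$ is feasible in the program defining $\bar u_G$, so $v_G\le v_G^*\le CQ_G$. Also $\|\Sigma\bar u_G-(\Sigma\beta_G)_G\|_\infty\le2\lambda Q_G^{1/2}$ and $\|\beta_G\|_1\le(kKQ_G)^{1/2}$. For small $c_0$ this gives
$$Q_G^{1/2}\|\bar u_G\|_\Sigma\ge\beta_G^\top\Sigma\bar u_G\ge Q_G-2\lambda Q_G^{1/2}\|\beta_G\|_1\ge Q_G/2 .$$
Hence $v_G\ge cQ_G$.

*Normality.* Put $\phi_{iG}=2\epsilon_iX_i^\top\bar u_G+(X_i^\top\beta_G)^2-Q_G$. Lemma 4 and Chebyshev's inequality given $X$ yield
$$n^{1/2}M_G=n^{-1/2}\sum_{i=1}^n\phi_{iG}+O_P(\delta_nQ_G^{1/2}). \tag{11}$$
The $\phi_{iG}$ are independent and centred, with variance $v_G$ and third absolute moment at most $CQ_G^{3/2}$. Lyapunov's theorem proves (b). ∎

### B.2 Proof of Theorem 2

**Lemma 5.** *If $k\log p\le n^{1/2}$, then with probability at least $1-C/p$, all $b,b'$ satisfy*
$$n^{-1/2}\|(Xb)^2-(Xb')^2\|_2\le C\|b-b'\|_*\|b+b'\|_*.$$

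We first record some consequences that need only $k\log p\le n^{1/2}$. Let
$$a_G=n^{-1/2}\big(2\widehat\sigma Xu_G,\ \Pi(X\beta_G)^2\big).$$
Since $|\widehat\sigma-n^{-1/2}\|\epsilon\|_2|\le\|\Delta\|_{\widehat\Sigma}$, we have $\widehat\sigma-\sigma=o_P(1)$. By (9) and Lemma 5, with probability tending to one, all groups $G,G'$ satisfy
$$\|\widehat a_G-a_G\|_2\le Cr_n,\qquad\|a_G-a_{G'}\|_2\le C(\|\beta_G-\beta_{G'}\|_2+\|u_G-u_{G'}\|_2). \tag{12}$$
Taking $G'$ empty gives $\max_G\widehat v_G\le C$. For any non-random sequence of pairs $G,G'$, Lemma 4 and Chebyshev's inequality give
$$a_G^\top a_{G'}=E\phi_{1G}\phi_{1G'}+o_P\{(Q_GQ_{G'})^{1/2}\}. \tag{13}$$
Here the cross terms in $E\phi_{1G}\phi_{1G'}$ vanish because $E(\epsilon_1\mid X_1)=0$.

Now replace $k$ by $\max(k,d)$, and let constants depend on $d$ and $\tau$. The band with critical value $q$ covers all its targets exactly when $T_n\le q$, where
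$$T_n=\max_{G\in\mathcal G}n^{1/2}|\widehat Q_G-Q_G|/(\widehat v_G+\tau)^{1/2}.$$

*Reduction to finitely many groups.* Fix $\rho\in(0,1/2)$ and put $\omega=\rho\{\log(1/\rho)\}^{1/2}$. Lemma 2 with $\Gamma=\Sigma$ gives a non-random subfamily $\mathcal G_\rho$ of size at most $(C/\rho)^{Cd}$, and a map $G\mapsto G'\in\mathcal G_\rho$, with
$$\|\beta_G-\beta_{G'}\|_2+\|\bar u_G-\bar u_{G'}\|_2\le\rho.$$
By Lemma 4, with probability tending to one the same holds with $u$ for $\bar u$ and $2\rho$ for $\rho$.

Let $Z_G$ denote either $n^{1/2}M_G$ or $g^\top a_G$. In the second case probabilities are conditional on the data, on an event of probability tending to one. Lemma 3 applies to the first process as in Section B.1, and to the second by (12). It gives
$$\max_G|Z_G-Z_{G'}|+\rho\max_G|Z_G|\le C\omega$$
with probability at least $1-C\rho-o(1)$.

The other errors are small. Theorem 1 gives $n^{1/2}\max_G|B_G|=o_P(1)$. By (12) and $|\mathcal G|\le p^{4k}$,
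$$E_g\max_G|g^\top(\widehat a_G-a_G)|\le Cr_n(k\log p)^{1/2}\to0 .$$
By (12), the factors $(\widehat v_G+\tau)^{-1/2}$ at $G$ and $G'$ differ by at most $C(\rho+r_n)$. By (12) and (13), $\widehat v_G-v_G=o_P(1)$ on $\mathcal G_\rho$. Hence, outside probability $C\rho+o(1)$, each of $T_n$ and $T_n^*$ is within $C\omega$ of its version of
$$\max_{G\in\mathcal G_\rho}|Z_G|/(v_G+\tau)^{1/2}. \tag{14}$$

*Comparison of the laws.* Every subsequence has a further subsequence along which $|\mathcal G_\rho|$ is constant and the matrix $(E\phi_{1G}\phi_{1G'})_{G,G'\in\mathcal G_\rho}$ converges. Along it, (11), the multivariate Lyapunov theorem and (13) give both versions of (14) the same limit law.

Let $F_n$ be the distribution function of $T_n$. Since $\rho$ is arbitrary, the Lévy distance between $F_n$ and the conditional law of $T_n^*$ tends to zero in probability. Thus for each small $\zeta\in(0,\eta)$, with probability tending to one,
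$$F_n^{-1}(1-\alpha-\zeta)-\zeta\le\widehat q\le F_n^{-1}(1-\alpha+\zeta)+\zeta .$$
It follows that $\Pr(T_n\le\widehat q+\eta)\ge1-\alpha-\zeta-o(1)$ and $\Pr(T_n\le\widehat q-\eta)\le1-\alpha+\zeta+o(1)$. Let $\zeta\to0$. Finally, the bound on $\max_G|g^\top a_G|$, with $\rho$ a small multiple of $\alpha$, shows that $\widehat q\le C$ with probability tending to one. ∎

### B.3 Proof of Theorem 3

*Upper bound.* For $d\le k$, use (6) and $Q_G\log(e+1/Q_G)\le C$.

For $d>k$, note that the sets of size at most $2k$ form a family of VC dimension at most $2k$. By (6), with the required probability,
$$\varrho:=\max_{|J|\le2k}|\widehat Q_J-Q_J|\le C_\alpha\{(k/n)^{1/2}+r_n^2\}. \tag{15}$$
Let $S$ be the support of $\beta$. Then $Q_{G\cap(S\cup J)}=Q_G$ for all $G$ and $J$. Choosing $J=S$ in (5) gives $\widetilde Q_G\le Q_G+\varrho$. Choosing $J'=S$ for each $J$ gives $\widetilde Q_G\ge Q_G-\varrho$. This proves (a).

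For (b), it suffices to treat the two terms of $R_n(\mathcal G)$ separately.

*First term.* Let $m=\min(d,k)$, and let $D$ be a shattered set of size $m$. If the VC dimension is zero, let $D$ be one point of a nonempty member. Take $X_i\sim N(0,I)$ and $\epsilon_i\sim N(0,1)$. For $w\in\{0,1\}^D$, let $\beta(w)$ vanish off $D$, with
$$\beta_j(w)=\frac1{2m^{1/2}}+\frac{w_j}{5n^{1/2}},\qquad j\in D .$$
Write $\mathrm{Ham}$ for Hamming distance. Consider a group whose intersection with $D$ is the larger of $\{j:w_j>w_j'\}$ and $\{j:w_j<w'_j\}$. It shows that
$$\max_{G\in\mathcal G}|Q_G(w)-Q_G(w')|\ge\frac{\mathrm{Ham}(w,w')}{10(mn)^{1/2}} .$$
Given estimators $Q_G^\dagger$, let $\widehat w$ minimize $\max_G|Q_G^\dagger-Q_G(\widehat w)|$. The largest estimation error is then at least $\mathrm{Ham}(\widehat w,w)/\{20(mn)^{1/2}\}$.

Neighbouring values of $w$ give Kullback–Leibler divergence $1/50$, and so total variation distance at most $1/10$. Under the uniform prior, each coordinate of $\widehat w$ is therefore wrong with probability at least $0.45$; this is Assouad's argument. Since $\mathrm{Ham}\le m$, we get $\Pr\{\mathrm{Ham}(\widehat w,w)\ge m/10\}\ge0.35$. On this event the error is at least $(m/n)^{1/2}/200$.

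*Second term.* Fix a nonempty $G\in\mathcal G$ and $a\in G$. Choose a set $D$ with $a\notin D$ and $|D|\ge(p-1)/2$ that lies either inside $G$ or outside $G$.

Put $c_2=(1-2\gamma)/8$. Let $J$ be a uniformly random subset of $D$ of size $k-1$, and let $h=(c_2\log p/n)^{1/2}1_J$. Then $\theta=\|h\|_2^2$ is non-random and satisfies $c_2r_n^2/2\le\theta\le1/8$.

Let $y_i=X_{ia}+\xi_i$. Under $P_0$, take $(X_i,\xi_i)\sim N(0,I_{p+1})$. Under $P_h$, take
$$(X_i,\xi_i)\sim N(0,I+\Lambda_h),\qquad\Lambda_h=fh^\top+hf^\top,\qquad f=e_a+e_{p+1},$$
with $h$ padded by a zero. Regressing $y_i$ on $X_i$ under $P_h$ gives, with $\theta'=\theta/(1-\theta)$,
$$\Sigma=I+e_ah^\top+he_a^\top,\qquad\beta=(1-\theta')e_a+\frac h{1-\theta},\qquad\sigma^2=1-\theta' .$$
All these models belong to $\mathcal P(k)$. Under $P_0$, $Q_G=1$. Under $P_h$, $Q_G=(1-\theta')^2$ if $D$ lies outside $G$, and $Q_G=\mathrm{var}(y_i)-\sigma^2=1+\theta'$ if $D$ lies inside. In both cases $|Q_G-1|\ge\theta$.

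Since $\|\Lambda_h\|_{\rm op}\le1/2$, Gaussian integration gives, for one observation,
$$\int\frac{dP_h\,dP_{h'}}{dP_0}=\det(I-\Lambda_h\Lambda_{h'})^{-1/2}=(1-2h^\top h')^{-1}\le\exp(4h^\top h').$$
Let $J'$ be an independent copy of $J$. The chi-squared divergence of the mixture $E_JP_h^{\otimes n}$ from $P_0^{\otimes n}$ satisfies
$$1+\chi^2\le Ep^{4c_2|J\cap J'|}\le\Big(1+\frac{kp^{4c_2}}{|D|}\Big)^k\le\exp(3p^{\gamma-1/2}).$$
The middle step bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4). For large $p$, the total variation distance is thus at most $1/3$. Any estimator then has error at least $\theta/2$ with probability at least $1/3$, under $P_0$ or under some $P_h$. ∎

### B.4 Proofs of Lemmas 1–5

**Lemma 1.** By regularity and the Cauchy–Schwarz inequality,
$$\|(\Gamma b)_J\|_2\le\kappa^{1/2}\|b\|_\Gamma\qquad\text{for all }b\text{ and }|J|\le2s. \tag{16}$$

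(i) If $L^\Gamma(b)$ had at least $s$ nonzero entries, (16) would give $s\lambda^2\le\kappa$, which is false. So its support has size less than $s$, and (16) gives the norm bound. Soft thresholding is 1-Lipschitz in each argument. On the union of the two supports, (16) therefore gives
$$\|L^\Gamma(b)-L^\Gamma(b')\|_2\le\{\kappa^{1/2}+(2s)^{1/2}\lambda\}\|b-b'\|_\Gamma .$$

(ii) Write $\Gamma u=x-\mu z$ and $\Gamma u'=x'-\mu'z'$, with subgradients $z,z'$. The vector $v=u-u'$ is $2s$-sparse, and $v^\top(z-z')\ge0$. Hence
$$\kappa^{-1}\|v\|_2^2\le\|v\|_\Gamma^2\le v^\top(x-x')-(\mu-\mu')v^\top z'\le\|v\|_2\{\|x-x'\|_2+(2s)^{1/2}|\mu-\mu'|\}.$$
The claim follows because $s^{1/2}\le C/\lambda$.

(iii) If $x=0$, then $u=0$ is a solution. Otherwise, (i) and the choice of $s$ give $(1+\kappa)\|x\|_2<\mu s^{1/2}$. Let $u$ minimize
$$\tfrac12\|u\|_\Gamma^2-x^\top u+\mu\|u\|_1$$
over $s$-sparse vectors. A minimizer exists by regularity. On its support $J$ we have $(x-\Gamma u)_j=\mu\,\mathrm{sign}(u_j)$. Thus $\|u\|_\Gamma^2\le x^\top u$, which gives $\|u\|_\Gamma\le\kappa^{1/2}\|x\|_2$. By (16),
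$$\mu|J|^{1/2}\le\|x\|_2+\kappa^{1/2}\|u\|_\Gamma\le(1+\kappa)\|x\|_2<\mu s^{1/2}.$$
So $|J|<s$, and changing any single coordinate keeps $u$ $s$-sparse. Optimality in each coordinate gives $|(x-\Gamma u)_j|\le\mu$ off $J$. Therefore $u$ is a solution, and it is unique by (ii).

Finally, if $\|\Gamma w-x\|_\infty\le\mu$, then $u^\top\Gamma w\ge u^\top x-\mu\|u\|_1=\|u\|_\Gamma^2$. Hence $\|w\|_\Gamma^2\ge\|u\|_\Gamma^2+\|w-u\|_\Gamma^2$. ∎

**Lemma 2.** The points have bounded norm by (9). Partition $\mathcal G$ by (F3) with $v=\beta$. In each cell, pick a member $G_0$ and partition the cell again with $v=L^\Gamma(\beta_{G_0})$. This gives at most $(C/\rho)^{2Cd}$ cells.

For $G,G'$ in one final cell, $\|\beta_G-\beta_{G'}\|_2\le C\rho$. By Lemma 1(i),
$$\|L^\Gamma(\beta_G)_G-L^\Gamma(\beta_{G'})_{G'}\|_2\le\|L^\Gamma(\beta_G)-v\|_2+\|v_G-v_{G'}\|_2+\|v-L^\Gamma(\beta_{G'})\|_2\le C\rho .$$
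The two tolerances differ by at most $C\lambda\rho$. Lemma 1(ii) now gives $\|U_G^\Gamma(\beta_G)-U_{G'}^\Gamma(\beta_{G'})\|_2\le C\rho$. Rescaling $\rho$ completes the proof. ∎

**Lemma 3.** This is the usual chaining argument. For $j\ge0$, let $a^{(j)}$ be a point nearest to $a$ in a minimal $2^{-j}\delta$-net of $\mathcal T$. Since $\mathcal T$ is finite, $a^{(j)}=a$ for large $j$.

If $\|a-b\|_2\le\delta$, then $Z_a-Z_b$ telescopes over the link $(a^{(0)},b^{(0)})$ at level 0 and the links $(a^{(j)},a^{(j-1)})$ and $(b^{(j)},b^{(j-1)})$ at levels $j\ge1$. Level $j$ has at most $\exp\{C(j+1)H\}$ possible links, each of length at most $3\cdot2^{-j}\delta$. Apply the increment bound to each link with $x=C''(j+1)H$, for a large constant $C''$. The total failure probability is at most $e^{-t}$, and summing over $j$ gives the result. ∎

**Lemma 4.** Constants in this proof depend only on $K$. Fix $G$ with $\nu=Q_G^{1/2}>0$; if $\nu=0$, both directions vanish. Put
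$$\nu'=\|\beta_G\|_{\widehat\Sigma},\qquad x=L^{\widehat\Sigma}(\beta_G)_G,\qquad\bar x=L^\Sigma(\beta_G)_G,\qquad\bar r=\bar x-\Sigma\bar u_G .$$
The vectors $\beta_G$, $\bar u_G$, $\Sigma\beta_G$ and $\bar r$ have norm at most $C\nu$. Hence the non-random set
$$N=\{j:\ |(\Sigma\beta_G)_j|\ge\lambda\nu/4\ \text{ or }\ |\bar r_j|\ge\lambda\nu/4\}$$
has size at most $C/\lambda^2$. It contains the support of $\bar u_G$, where $|\bar r_j|=\lambda\nu$.

Let $\xi=(\widehat\Sigma-\Sigma)\beta_G$ and $\zeta=(\widehat\Sigma-\Sigma)\bar u_G$. Apply (F1), with deviation parameter $6k\log p$, to $\nu'^2-\nu^2$, to $N$, and to all sets of size $k$. Outside probability $Cp^{-5k}$,
$$|\nu'-\nu|\le Cr_n\nu\le\nu/2,\qquad\|\xi_N\|_2+\|\zeta_N\|_2\le C\delta_n\nu,\qquad\max_{|I|=k}(\|\xi_I\|_2+\|\zeta_I\|_2)\le Cr_n\nu .$$
Form $J$ by adding to $N$ the $k$ largest coordinates, in absolute value, of each of $\xi$ and $\zeta$. Then $|J|\le C/\lambda^2$ and $\|\xi_J\|_2+\|\zeta_J\|_2\le C\delta_n\nu$. Off $J$, both vectors have entries at most $Cr_n\nu/k^{1/2}\le\lambda\nu/4$ in absolute value, because $A\ge A_0$.

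Off $J$ we thus have $|(\widehat\Sigma\beta_G)_j|\le\lambda\nu/2\le\lambda\nu'$, so both $x$ and $\bar x$ vanish there. Therefore
$$\|x-\bar x\|_2\le\|\xi_J\|_2+|J|^{1/2}\lambda|\nu'-\nu|\le C\delta_n\nu .$$
Next,
$$\bar x+\zeta_J-\widehat\Sigma\bar u_G=\bar r-\zeta_{J^c}.$$
This vector equals $\bar r$ on $J$. Off $J$, where $\bar u_G$ vanishes, its entries are at most $\lambda\nu/2$ in absolute value. So $\bar u_G$ solves $(\bar x+\zeta_J,\lambda\nu)$ for the sample matrix $\widehat\Sigma$. Since $u_G$ solves $(x,\lambda\nu')$ for the same matrix, Lemma 1(ii) gives the bound for $G$. A union bound over $\mathcal G$ finishes the proof. ∎

**Lemma 5.** For a fixed unit vector $v$, the coordinates of $Xv$ are independent and sub-Gaussian, with bounded means. Apply (F2) to $a\mapsto a^\top(Xv-EXv)$ on the unit ball of $\ell_{4/3}$. This ball has Euclidean diameter 2, and $E\|g\|_4\le(3n)^{1/4}$. Hence $\|Xv\|_4\le C(n^{1/4}+x^{1/2})$ with probability at least $1-2e^{-x}$.

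Take $x=Ck\log p$ and a union bound over $1/2$-nets of the unit spheres of the $k$-dimensional coordinate subspaces. These nets have at most $(5p)^k$ points in total. We obtain $\|Xv\|_4\le Cn^{1/4}\|v\|_2$ for all $k$-sparse $v$, and then $\|Xv\|_4\le Cn^{1/4}\|v\|_*$ for all $v$ by (F4). Finally,
$$\|(Xb)^2-(Xb')^2\|_2\le\|X(b-b')\|_4\|X(b+b')\|_4 .\qquad∎$$

### B.5 Proofs of the Corollaries and Propositions

**Corollary 1.** In both parts we may assume $k\log p\le n^{1/2}$. By (12), (13) and Theorem 1(b),
$$\widehat v_G^{1/2}=v_G^{1/2}\{1+o_P(1)\}+O_P(r_n).$$
In both parts $r_n^2=o(Q_G+\tau)$, so $(\widehat v_G+\tau)/(v_G+\tau)\to1$ in probability. With probability tending to one, $n^{1/2}|B_G|\le Ck\log p/n^{1/2}$. In (i) this is $o\{(v_G+\tau)^{1/2}\}$. In (ii) it is at most $\eta z_{1-\alpha/2}\tau^{1/2}/2$ for small $c_1$. Now use Theorem 1(b) when $Q_G>0$, and $M_G=0$ otherwise. ∎

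**Corollary 2.** By Theorem 2, with probability at least $1-\alpha-o(1)$, every interval contains its target and has length less than $Cn^{-1/2}$. Both claims hold on this event. ∎

**Proposition 1.** Let $z=X\widehat\beta_G=(1-\ell_2)X_{\cdot2}$ and $W=(p-1)^{-1}\sum_{j\in G}X_{\cdot j}X_{\cdot j}^\top$. The columns in $G$ are independent standard normal vectors, so $\|W-I_n\|_{\rm op}=O_P\{(n/p)^{1/2}\}=O_P(1/n)$. We have
$$Xx=(p-1)Wz/n,\qquad\|x\|_2^2=(p-1)z^\top Wz/n^2=n^2\{1+o_P(1)\}.$$
The second constraint in (7) reads $|z^\top W(Xu-z)|\le\lambda z^\top Wz$. Under this constraint alone, $\|Xu\|_2$ is minimized by a multiple of $x$, with
$$Xu=(1-\lambda)\frac{z^\top Wz}{z^\top W^2z}\,Wz,\qquad n^{-1/2}\|Xu-(1-\lambda)z\|_2=O_P(1/n).$$
For this $u$, the Cauchy–Schwarz inequality gives $\|\widehat\Sigma u-x\|_\infty=O_P(1)$, while $\lambda\|x\|_2\to\infty$. So with probability tending to one the first constraint holds too, and the display gives the unique optimal $Xu$. The estimator then equals
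$$\frac{\|z\|_2^2}n+\frac{2(1-\lambda)}nz^\top(\epsilon+\ell_1X_{\cdot1}+\ell_2X_{\cdot2})+O_P(1/n)=1+\ell_1+O_P(n^{-1/2}).$$
The interval has length $O_P(n^{-1/2})$. Since $Q_G=1$ and $n^{1/2}\ell_1\to\infty$, its coverage tends to zero. ∎

**Proposition 2.** We intersect the event (15) with several events of probability at least $1-C/p$. By (F1), the choice $V=X\Sigma^{-1}/n^{1/2}$ and $\Xi=V^\top V-\Sigma^{-1}$ satisfies (8). Also $\|(\widehat\Sigma-\Sigma)_{S,S}\|_{\rm op}\le Cr_n$, where $S$ is the support of $\beta$.

Since $k\lambda\le A$, any solution of (8) has $\|Vv\|_2\le C\|v\|_2$ for $4k$-sparse $v$. Put $f=\widetilde\beta-\beta$. By (8) and a union bound given $X$,
$$\|f-n^{-1/2}V^\top\epsilon\|_\infty\le\lambda\|\Delta\|_1\le Cn^{-1/2},\qquad\|f\|_\infty\le C(\log p/n)^{1/2}.$$

Fix $G$, and write $w=\widehat\Sigma\widehat\beta_G$ and $b=\beta_{G\setminus(J_0\cup J_1)}$. The choice of $J_0$ gives $\|\widehat\beta_{S\setminus J_0}\|_2\le\|\widehat\beta_{J_0\setminus S}\|_2$, and so $\|b\|_2\le2\|\Delta\|_2\le Cr_n$. Therefore
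$$Q_G-Q_{G\cap(J_0\cup J_1)}=2b^\top\Sigma\beta_G-\|b\|_\Sigma^2=2b^\top w+O(r_n^2).$$
The choice of $J_1$ gives
$$\sum_{j\in S\setminus J_1}|w_j\widetilde\beta_j|\le\sum_{j\in J_1\setminus S}|w_j\widetilde\beta_j|=\sum_{j\in J_1\setminus S}|w_jf_j| .$$
Hence $|b^\top w|\le\sum_{j\in J}|w_jf_j|$, where $J=S\cup J_1$ has size at most $2k$.

Let $w^0=L^{\widehat\Sigma}(\beta_G)$, so that $\|w^0\|_2\le C$. By (16),
$$\|(w-w^0)_J\|_2\le\kappa^{1/2}\|\Delta_G\|_{\widehat\Sigma}+Ck^{1/2}\lambda\le Cr_n.$$
Also $\|f_J\|_2\le Cr_n$. Separating positive and negative summands, we get
$$|b^\top w|\le Cr_n^2+C(k/n)^{1/2}+2n^{-1/2}\max_{|I|\le2k}|\epsilon^\top Vw^0_I| .$$
Given $X$, the vector $w^0$ takes at most $2^k$ values as $G$ varies. For each value, $\{w_I^0:|I|\le2k\}$ has order $2k$ by (F3). Lemma 3 with $t=k+\log(2/\alpha)$ and a union bound show that the maximum is at most $C_\alpha k^{1/2}$ for all $G$, with probability at least $1-\alpha/2$. Combining this with (15) at level $\alpha/2$, and using $r_n^2\le n^{-1/2}$, proves the claim. ∎
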